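\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ii}{\mathrm{i}}

\title{Exact discrete Hankel transforms of generic order\\ and the multiplication table}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An exact algorithm is described that, after a subquadratic precomputation, evaluates a Schl\"omilch expansion of length $N$ at $N$ equally-spaced points in $\Oh(N^2/((\log N)^{\delta}(\log\log N)^{3/2}))$ operations, where $\delta=0.086\ldots$. This is the number of distinct entries in the $N\times N$ multiplication table, up to a constant factor. For each $N$ and all but finitely many orders $\nu\geq0$, this cost is shown to be optimal, while Fourier--Bessel evaluation and the discrete Hankel transform are shown to require a number of operations proportional to $N^2$. The lower bounds persist for every sufficiently small working accuracy. The exceptional orders are not identified. For a prescribed integer order, such as $0$, a lower bound is proved only when the arguments of the Bessel functions are algebraic.
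\end{abstract}

\section{Introduction}
The Hankel transform of order $\nu\geq0$ takes a function $f$ on $[0,1]$ to $\int_0^1f(r)J_\nu(r\omega)r\,dr$, where $J_\nu$ is the Bessel function of the first kind. Its discrete versions are sums of the form
\begin{equation}\label{eq:sums}
f_k=\sum_{n=1}^N c_nJ_\nu(r_k\omega_n),\qquad 1\leq k\leq N.
\end{equation}
Let $j_{\nu,n}$ be the $n$th positive root of $J_\nu$. Following Townsend~\cite{Townsend}, we consider three tasks:
\begin{enumerate}
\item[(1)] evaluating a Schl\"omilch expansion ($\omega_n=n\pi$ and $r_k=k/N$);
\item[(2)] evaluating a Fourier--Bessel expansion ($\omega_n=j_{\nu,n}$ and $r_k=k/N$);
\item[(3)] the discrete Hankel transform (DHT)~\cite{Johnson} ($\omega_n=j_{\nu,n}$ and $r_k=j_{\nu,k}/j_{\nu,N+1}$).
\end{enumerate}
For integer $\nu$ in the first task and $\nu=0$ in the others, Townsend performs task $(p)$ to a working accuracy $\epsilon$ in $\Oh(N(\log N)^2\log(1/\epsilon)^p/\log\log N)$ operations. He points out that some working accuracy is unavoidable, because $J_\nu(z)$ itself cannot be evaluated exactly~\cite[Sec.~2.1]{Townsend}.

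The same is true of $e^{\ii z}$. Yet the fast Fourier transform (FFT) is exact once its constants are known, and its operation count does not involve $\epsilon$. In this paper we ask whether the three tasks have algorithms of that kind. If any constants may be stored in advance, what does~\eqref{eq:sums} cost when $\epsilon=0$, or as $\epsilon\to0$?

The answer involves the multiplication table $\M_N=\{kn:1\leq k,n\leq N\}$. Erd\H{o}s asked for its size $M(N)$, and Ford~\cite[Cor.~3]{Ford} proved that
\begin{equation}\label{eq:ford}
M(N)\asymp\frac{N^2}{(\log N)^{\delta}(\log\log N)^{3/2}},\qquad \delta=1-\frac{1+\log\log2}{\log2}=0.086\ldots.
\end{equation}
We show that for any function $h$ the matrix $(h(kn))_{1\leq k,n\leq N}$ can be applied exactly in $\Oh(M(N))$ operations. This covers task (1) for every order. We then show that for each $N\geq2$ there is a finite set $\mathcal E_N$ such that the lower bounds in Table~\ref{tab:results} hold for all $\nu\in[0,\infty)\setminus\mathcal E_N$. In particular, for each $N$ they hold for all large integer orders, and outside a countable set of orders they hold for all $N$ at once. For task (2), not one operation of direct summation can then be saved by an algorithm that, like the FFT, only adds, subtracts, and multiplies by constants.

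\begin{table}[ht]
\centering
\begin{tabular}{lccl}
\hline
Task & Lower bound ($\nu\notin\mathcal E_N$) & Upper bound (all $\nu$) & Statement\\
\hline
(1) Schl\"omilch & $M(N)$ & $\Oh(M(N))$ & Corollary~\ref{cor:schl}\\
(2) Fourier--Bessel & $N(N-1)$ & $(N-1)(2N-1)$ & Theorem~\ref{thm:fb}\\
(3) DHT & $N(N+1)/2$ & $N(2N-1)$ & Theorem~\ref{thm:dht}\\
\hline
\end{tabular}
\caption{The number of arithmetic operations required by an exact algorithm. The lower bounds also hold for all working accuracies below a threshold that depends on $\nu$ and $N$.}
\label{tab:results}
\end{table}

Some exceptional orders must be allowed, since for $\nu=1/2$ all three tasks are scaled sine transforms. Our proofs do not identify $\mathcal E_N$, and we cannot decide whether it contains $0$. For task (1) this ambiguity disappears if $\pi$ is replaced by a positive algebraic number, such as its floating-point value. The cost for a fixed rational order $\nu\geq0$ is then $\Oh(N\log N)$ if $\nu-1/2$ is an integer, and of order $M(N)$ otherwise.

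We use the following model and notation. An \emph{algorithm} for a matrix $A$ is a fixed sequence of operations $+,-,\times,/$ that produces the entries of $A\underline c$ from indeterminates $c_1,\ldots,c_N$. Each operand is an input, an earlier result, or an arbitrary complex constant. The algorithm is \emph{linear} if it only adds and subtracts inputs and results, and multiplies them by constants. The least number of operations in an algorithm for $A$ is $L(A)$, and
\[
L_*(A)=\lim_{\epsilon\to0}\ \min\Big\{L(B):\max_{k,n}|A_{kn}-B_{kn}|\leq\epsilon\Big\}\leq L(A).
\]
The condition on $B$ says that each $f_k$ has an error of at most $\epsilon\|\underline c\|_1$, which is the measure of accuracy in~\cite{Townsend}. As there, the matrix in~\eqref{eq:sums} is written $\mathbf J_\nu(\underline r\,\underline\omega^\intercal)$. We write $(a)_t=a(a+1)\cdots(a+t-1)$.

Section~\ref{sec:existing} reviews earlier work, and Section~\ref{sec:tools} prepares three tools for the lower bounds. In Section~\ref{sec:schl} we give an $\Oh(M(N)\log\log N)$ scheme for task (1), improve it to $\Oh(M(N))$, and prove the matching lower bound. Tasks (2) and (3) are treated in Sections~\ref{sec:fb} and~\ref{sec:dht}.

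\section{Existing methods}\label{sec:existing}
Four lines of work are relevant: (1) approximate fast transforms; (2) exact fast transforms; (3) M\"obius inversion; and (4) lower bounds from algebraic independence.

\subsection{Approximate fast transforms}
The sums~\eqref{eq:sums} have been computed with the fast multipole method~\cite{Kapur}, butterfly schemes~\cite{ONeil}, and asymptotic expansions~\cite{Townsend}. Beckman and O'Neil~\cite{Beckman} extend the last approach to nonuniform points and frequencies. For fixed $\nu$ and $\epsilon$, their algorithm performs all three tasks in $\Oh(N\log N)$ operations. Each of these methods truncates an expansion, so its cost grows as $\epsilon$ decreases. Our lower bounds concern the limit $\epsilon\to0$ at fixed $N$ and do not conflict with them.

\subsection{Exact fast transforms}
Bluestein's algorithm~\cite{Bluestein} applies $(e^{\ii\xi kn})_{k,n}$ in $\Oh(N\log N)$ operations for every $\xi$. Discrete transforms with orthogonal polynomials take $\Oh(N(\log N)^2)$ exact operations~\cite{Driscoll}. Ye and Lim~\cite{YeLim} find the least number of multiplications for Toeplitz, Hankel, and other structured matrices, without counting additions. We know of no earlier exact algorithm with $o(N^2)$ operations for a general matrix $(h(kn))$. The margin in~\eqref{eq:ford} is narrow: an overhead of $\log N$ per table entry, as is typical of FFT-based methods, would be worse than direct summation.

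\subsection{M\"obius inversion}
Factoring a matrix through the divisibility relation goes back to Smith~\cite{Smith}. The version for least common multiples that we use is due to von Sterneck and Lehmer~\cite{Lehmer}. Computing divisor sums one prime at a time is Yates's algorithm, and Bj\"orklund, Husfeldt, Kaski, and Koivisto~\cite{BHKK} showed how much can be gained by trimming it to part of a lattice. What is new here is the application to $\M_N$, and the proof that a bounded number of additions per table entry suffices on average.

\subsection{Lower bounds from algebraic independence}
An algorithm with few constants cannot produce many algebraically independent coefficients. This idea of Motzkin and Belaga is now standard~\cite[Chaps.~5 and~13]{BCS}. For Bessel functions of rational order at algebraic points, the required independence is a theorem of Siegel~\cite{Siegel}. It does not apply to the three tasks, whose arguments involve $\pi$ and Bessel roots. Recently, Binyamini, Kiro, Kozma, and Pila~\cite{BKKP} proved an Ax--Schanuel theorem for Bessel functions, in which the orders are fixed and the arguments vary. We need the order to vary, with arguments that are either fixed or tied to the roots of $J_\nu$. Propositions~\ref{prop:fixed} and~\ref{prop:roots} supply these results.

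\section{Three tools for lower bounds}\label{sec:tools}
The first tool reduces a lower bound to the nonvanishing of one polynomial in the matrix entries. The second controls that polynomial for large $\nu$. The third allows us to exchange one Bessel root for another.

\subsection{Counting the constants in an algorithm}
We need the classical counting argument in the following form.

\begin{lemma}\label{lem:count}
Fix $D\geq1$ positions in an $R\times N$ matrix. There is a nonzero polynomial $P$ with integer coefficients, in the entries at these positions, such that $P(A)\neq0$ implies:
\begin{enumerate}
\item[(a)] $L_*(A)\geq D$;
\item[(b)] a linear algorithm for $A$, or for any matrix sufficiently close to $A$, has at least $2D-R$ operations.
\end{enumerate}
\end{lemma}

\begin{proof}
By continuity, it is enough to find $P\ne0$ that vanishes on every $B$ having an algorithm with fewer than $D$ operations or a linear algorithm with fewer than $2D-R$. Any $D$ rational functions over $\mathbb Q$ of fewer than $D$ variables satisfy a nontrivial polynomial relation. It therefore suffices to cover these $B$ by finitely many such parametrizations, and to multiply the relations.

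Suppose that $B$ has an algorithm with $s<D$ operations. After merging pairs of constant operands, it consists of one of finitely many patterns and a vector $\theta$ of at most $s$ constants. Each result is a quotient of polynomials in $\underline c$ of degree at most $2^s$. The product of the numerators and denominators of all divisors is a nonzero polynomial of degree at most $s2^{s+1}$, so it is nonzero at some $\underline c^0\in\{0,\ldots,s2^{s+1}\}^N$. No division by zero occurs on the input $\underline c^0$. Hence $B$, which is the Jacobian of the output at $\underline c^0$, is the value at $\theta$ of a rational map over $\mathbb Q$ that depends only on the pattern and on $\underline c^0$.

A linear algorithm with fewer than $2D-R$ operations has fewer than $D$ multiplications, or fewer than $D-R$ additions and subtractions. In the first case $B$ is a polynomial in fewer than $D$ constants. In the second, write each result as a scalar times a normalized linear form. A multiplication changes only the scalar. A sum or difference of multiples of normalized forms $u$ and $v$ is a multiple of $u+\theta v$ or of $v+\theta u$, which introduces one parameter. The scalars of the outputs add $R$ more, so there are again fewer than $D$ parameters.
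\end{proof}

\subsection{Summable expansions for large orders}
An asymptotic series does not in general determine a function. We use the standard remedy of Borel summability~\cite{Balser}, and include the few facts that are needed.

Call a function $f$, defined for large real $\nu$, \emph{summable} if for large $\nu$
\begin{equation}\label{eq:summable}
f(\nu)=\kappa+\int_0^\infty e^{-\nu s}g(s^{1/6})\,\frac{ds}{s},
\end{equation}
where the kernel $g$ is analytic in a region $U=\{|w|<\vartheta\}\cup\{|\arg w|<\vartheta\}$, with $\vartheta>0$, and satisfies $|g(w)|\leq C|w|e^{C|w|^6}$ there. For example, $\nu^{-1/6}$ is summable with $g(w)=w/\Gamma(1/6)$. In a \emph{summable family} $f(\nu;y)$ centered at $y^0\in\mathbb C^d$, both $\kappa$ and $g$ also depend analytically on $y$ near $y^0$, with $U$ and $C$ independent of $y$.

\begin{lemma}\label{lem:summable}
\begin{enumerate}
\item[(a)] If $f(\nu;y)$ is a summable family centered at $y^0$, and $y(\nu)\to y^0$ has summable components, then $f(\nu;y(\nu))$ is summable. In particular, this holds for any function of $y$ alone that is analytic at $y^0$.
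\item[(b)] If $f$ is summable and tends to $0$, then $\nu^{1/6}f$ is summable.
\item[(c)] A summable function either vanishes for all large $\nu$, or is asymptotic to $\kappa'\nu^{-n/6}$ for some $\kappa'\neq0$ and integer $n\geq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choose a common $U$ and $C$. By the convolution theorem, a product of $n$ integrals as in~\eqref{eq:summable} has the kernel
\[
\int\prod_{i=1}^n g_i(wt_i^{1/6})\,\frac{dt_1\cdots dt_{n-1}}{t_1\cdots t_n},
\]
where the integral is over $t_i>0$ with $t_1+\cdots+t_n=1$. This is analytic in $U$ and bounded by $(C\Gamma(1/6)|w|)^ne^{C|w|^6}/\Gamma(n/6)$. Expand $f$ in powers of $y-y^0$. By Cauchy's estimates the coefficients grow at most geometrically. The resulting series of kernels is therefore dominated by
\[
e^{C|w|^6}\sum_{n\geq1}\frac{(C'|w|)^n}{\Gamma(n/6)}\leq C''|w|e^{C''|w|^6},
\]
and it may be integrated term by term for large $\nu$.

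(b) By the product formula, $\nu^{-5/6}f$ has a kernel $w^6\chi(w)$ with $\chi$ analytic in $U$. Multiplying by $\nu$ and integrating by parts gives~\eqref{eq:summable} for $\nu^{1/6}f$, with constant $\chi(0)$ and kernel $w\chi'(w)/6$. Cauchy's estimate gives the required bound in a smaller $U$.

(c) If $g(w)=\sum_{n\geq1}g_nw^n$ near $0$, then $f\sim\kappa+\sum_{n\geq1}g_n\Gamma(n/6)\nu^{-n/6}$ by Watson's lemma. If this series is zero, then $\kappa=0$ and $g$ vanishes throughout $U$.
\end{proof}

To apply this to Bessel functions, define
\[
\eta(\rho)=\log\frac{1+\sqrt{1-\rho^2}}{\rho}-\sqrt{1-\rho^2},\qquad 0<\rho\leq1.
\]

\begin{lemma}\label{lem:bessel}
\begin{enumerate}
\item[(a)] For $0<r<1$, there is a summable family centered at $\rho=r$ that equals $e^{\nu\eta(\rho)}J_\nu(\nu\rho)$ for real $\rho$ near $r$.
\item[(b)] If $a(\nu)$ is real and summable, then $J_\nu(\nu+\nu^{1/3}a(\nu))$ is summable.
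\item[(c)] For each $n\geq1$, we have $j_{\nu,n}=\nu+\nu^{1/3}a_n(\nu)$ with $a_n$ summable.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $0<\rho\leq1$ and $\cosh\alpha=1/\rho$ with $\alpha\geq0$. We take Schl\"afli's integral~\cite[(10.9.17)]{NIST},
\[
J_\nu(z)=\frac1{2\pi\ii}\int_{\infty-\pi\ii}^{\infty+\pi\ii}e^{z\sinh t-\nu t}\,dt,
\]
with $z=\nu\rho$ along Debye's path~\cite[Secs.~8.31 and~8.5]{Watson}. This is $t=x+\ii\theta$ with $x\geq0$, $|\theta|<\pi$, and $\rho\cosh x=\theta/\sin\theta$. On it $s=t-\rho\sinh t-\eta(\rho)$ is real, and $ds/dt$ vanishes only at $t=\alpha$. Thus $s$ increases from $0$ to $\infty$ on each half of the path. Parametrize the halves as $t=T_\pm(w)$, where $s=w^6$.

At $t=\alpha$ the function $s$ has a double zero if $\rho<1$ and a triple zero if $\rho=1$. So near $w=0$, $T_\pm$ is an analytic function of $w^3$ or of $w^2$. For large $s$, put $t=\pm\pi\ii+\log(2s/\rho)+\zeta$. The equation for $t$ becomes
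\[
e^\zeta=1+\frac{\eta(\rho)\mp\pi\ii-\log(2s/\rho)-\zeta}{s}+\frac{\rho^2e^{-\zeta}}{4s^2},
\]
and $\zeta\to0$ on the path. By the implicit function theorem, $\zeta$ is analytic in $1/s$, $(\log s)/s$, and $\rho$. The same theorem covers the remaining compact range of $s$. Hence $T_\pm$ extends analytically to some $U$, where $T_\pm$, $\cosh T_\pm$, and their derivatives grow at most polynomially. If $r<1$, all of this is analytic and uniform in $\rho$ near $r$.

Now $e^{\nu\eta(\rho)}J_\nu(\nu\rho)$ has the form~\eqref{eq:summable} with kernel $w(T_+-T_-)'/(12\pi\ii)$. This proves (a), and shows that $J_\nu(\nu)$ is summable. Similarly, $J_\nu'(\nu)$ is summable with kernel $w(\cosh T_+-\cosh T_-)'/(12\pi\ii)$. For $\rho=1$ we have $T_\pm\sim6^{1/3}e^{\pm\pi\ii/3}w^2$ as $w\to0$. By Watson's lemma and Lemma~\ref{lem:summable}(b),
\[
y_0=\nu^{1/3}J_\nu(\nu)\qquad\text{and}\qquad y_1=\nu^{2/3}J_\nu'(\nu)
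\]
are summable, and $y_0$ has a positive limit.

Let $b=\nu^{-2/3}$. By Bessel's equation, $Y(a)=\nu^{1/3}J_\nu(\nu+\nu^{1/3}a)$ solves
\[
(1+ba)^2Y''+b(1+ba)Y'+(2a+ba^2)Y=0,\qquad Y(0)=y_0,\quad Y'(0)=y_1.
\]
The solution is jointly analytic in $(a,b,y_0,y_1)$ for bounded $a$ and small $b$, so (b) follows from Lemma~\ref{lem:summable}(a). In the limit $\nu\to\infty$, it solves $Y''+2aY=0$ with $Y(0)>0$, and so has infinitely many positive zeros, all simple. Since $j_{\nu,1}>\nu$, the number $a_n(\nu)$ is the $n$th positive zero of $Y$. By the implicit function theorem it is an analytic function of $(b,y_0,y_1)$ near the limiting values, which proves (c).
\end{proof}

\subsection{The roots of $J_\nu$ for complex orders}
Write
\begin{equation}\label{eq:E}
J_\nu(z)=(z/2)^\nu E(\nu,z^2/4),\qquad E(\nu,x)=\sum_{t=0}^\infty\frac{(-x)^t}{t!\,\Gamma(\nu+t+1)}.
\end{equation}
The function $E$ is entire in both variables. For $\nu>-1$ its zeros in $x$ are exactly the numbers $x_n(\nu)=j_{\nu,n}^2/4$. It has been known since Hurwitz that roots meet at the origin when $\nu$ is a negative integer (see~\cite[Chap.~15]{Watson}). We use these collisions to permute them.

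\begin{lemma}\label{lem:monodromy}
Each $x_n$ continues analytically, without vanishing, along every path from $0$ in $\Omega=\mathbb C\setminus\{-1,-2,\ldots\}$. For every permutation $\sigma$ of the positive integers that moves finitely many of them, some loop in $\Omega$ takes $x_n$ to $x_{\sigma(n)}$ for all $n$.
\end{lemma}

\begin{proof}
Since $xE_{xx}+(\nu+1)E_x+E=0$, all zeros with $x\neq0$ are simple. Also $E(\nu,0)\neq0$ on $\Omega$. To see that no zero escapes to infinity, use Hankel's expansion~\cite[Sec.~10.17]{NIST}:
\[
\sqrt{\pi z/2}\,J_\nu(z)=\cos(z-\nu\pi/2-\pi/4)+\Oh(e^{|\operatorname{Im}z|}/|z|),\qquad|\arg z|\leq\pi/2,
\]
which is uniform for bounded complex $\nu$. Fix $\nu_0\in\mathbb C$ and let $|\nu-\nu_0|\leq1/4$. For large integers $l$, the half-circle $|z|=\pi(l+\operatorname{Re}\nu_0/2+1/4)$ stays at least $\pi/4$ from the zeros of the cosine, so the cosine dominates there. This gives arbitrarily large circles in the $x$-plane that are free of zeros for all such $\nu$. The first statement follows, and every loop permutes the $x_n$.

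For $m\geq1$ we have $E(-m,x)=(-x)^m/m!+\Oh(x^{m+1})$ and $E_\nu(-m,0)=(-1)^{m-1}(m-1)!$. So the zero set of $E$ near $(-m,0)$ is a curve
\begin{equation}\label{eq:local}
\nu+m=\frac{x^m}{m!\,(m-1)!}\,(1+\Oh(x)).
\end{equation}
A small circuit about $\nu=-m$ thus permutes the $m$ small zeros cyclically. Moreover, for real $\nu$ near $-m$, at most one of them is positive.

We claim that the $x_n$ with $n>m$ extend as positive analytic functions to $(-m-1,\infty)$, and remain in increasing order. This is true for $m=0$. Assume it for $m-1$. As $\nu\downarrow-m$, each $x_n$ with $n\geq m$ stays bounded. Its limit points form a connected set of zeros of $E(-m,\cdot)$, so it converges. If $x_{m+1}\to0$, then also $x_m\to0$, which contradicts~\eqref{eq:local}. Hence for $n>m$ the limit is a positive simple zero, and $x_n$ is analytic at $-m$. On $(-m-1,-m)$, simple real zeros stay real, cannot meet, and cannot vanish. This proves the claim.

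Consider the loop that runs from $0$ toward $-m$ just above the real axis, circles $-m$, and returns. It can be deformed in $\Omega$ to lie arbitrarily close to $[-m,0]$, so by the claim it fixes every $x_n$ with $n>m$. By~\eqref{eq:local} its permutation contains an $m$-cycle, which must therefore act on $\{1,\ldots,m\}$. Such a cycle and the permutations of $\{1,\ldots,m-1\}$ generate all permutations of $\{1,\ldots,m\}$. The result follows by induction on $m$.
\end{proof}

\section{Exact evaluation schemes for Schl\"omilch expansions}\label{sec:schl}
The matrix of task (1) has the form $\mathbf h_N=(h(kn))_{1\leq k,n\leq N}$, with $h(m)=J_\nu(m\pi/N)$. Such matrices are called multiplicative Hankel, or Helson, matrices. Our schemes use no other property of $h$. In Sections~\ref{sec:simple} and~\ref{sec:faster}, $p$ and $q$ denote primes, $\mu$ is the M\"obius function, $\tau(d)$ is the number of divisors of $d$, and all implied constants are absolute.

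\subsection{A simple subquadratic scheme}\label{sec:simple}
If $d\mid kn$, then $d=d_1d_2$ with $d_1\mid k$ and $d_2\mid n$. Hence $\M_N$ contains all divisors of its elements. Let $Z_N$ be the $M(N)\times N$ matrix of divisor sums,
\[
(Z_N\underline c)_m=\sum_{n\mid m,\ n\leq N}c_n,\qquad m\in\M_N.
\]
For $1\leq d\leq N$, put $N_d=\lfloor N/d\rfloor$ and $Q_d\,\underline c=(c_d,c_{2d},\ldots,c_{dN_d})^\intercal$.

\begin{proposition}\label{prop:decomp}
Define vectors $\underline\lambda_d$, indexed by $\M_{N_d}$, by the unit triangular systems
\begin{equation}\label{eq:lambda}
\sum_{m\in\M_{N_d},\ l\mid m}\lambda_d(m)=\sum_{d'\mid d}\mu(d/d')\,h(d'dl),\qquad l\in\M_{N_d}.
\end{equation}
Then we have the matrix decomposition
\begin{equation}\label{eq:decomp}
\mathbf h_N=\sum_{d=1}^N Q_d^\intercal Z_{N_d}^\intercal\operatorname{diag}(\underline\lambda_d)\,Z_{N_d}Q_d.
\end{equation}
\end{proposition}

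\begin{proof}
Each $d'dl$ in~\eqref{eq:lambda} lies in $\M_N$, so the systems involve only entries of $\mathbf h_N$. Let $g=\gcd(k,n)$ and $\ell=\operatorname{lcm}(k,n)$. The $(k,n)$ entry of the $d$th term in~\eqref{eq:decomp} is zero unless $d\mid g$. If $d\mid g$, it is the left-hand side of~\eqref{eq:lambda} with $l=\operatorname{lcm}(k/d,n/d)=\ell/d$. By M\"obius inversion, the $(k,n)$ entry of the sum is
\[
\sum_{d\mid g}\sum_{d'\mid d}\mu(d/d')\,h(d'\ell)=h(g\ell)=h(kn).\qedhere
\]
\end{proof}

We apply $Z_N$ with a sieve. Set $c_m=0$ for $m>N$, and start from $v_m=c_m$ for $m\in\M_N$. For each prime $p\leq N$ in increasing order, and each multiple $m\in\M_N$ of $p$ in increasing order, perform the update
\begin{equation}\label{eq:update}
v_m\leftarrow v_m+v_{m/p}.
\end{equation}
The pass for $p$ replaces $v_m$ by $v_m+v_{m/p}+v_{m/p^2}+\cdots$. Let $m_{>p}$ be the largest divisor of $m$ whose prime factors all exceed $p$. Then, after this pass,
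\begin{equation}\label{eq:invariant}
v_m=\sum_{n:\ m_{>p}\,\mid\, n\,\mid\, m}c_n.
\end{equation}
In particular, $\underline v=Z_N\underline c$ at the end. Each update is an elementary matrix, so the transposed updates in reverse order apply $Z_N^\intercal$ at the same cost.

To count the updates, we need to know how the table is distributed among multiples.

\begin{lemma}\label{lem:multiples}
For $d\leq N^{1/2}$, the number of multiples of $d$ in $\M_N$ is $\Oh(\tau(d)M(N)/d)$.
\end{lemma}

\begin{proof}
Let $\varphi(y)=(\log(y+3))^{-\delta}(\log\log(y+3))^{-3/2}$ for $y\geq1$. This function decreases, and $\varphi(y^{1/2})=\Oh(\varphi(y))$. By~\cite[Cor.~2]{Ford}, if $y\geq1$ and $x\geq2y^2$, then $\Oh(x\varphi(y))$ positive integers up to $x$ have a divisor in $(y,2y]$.

Let $1\leq X\leq Y$ and consider the products $ab$ with $a\leq X$ and $b\leq Y$. Split the range of $a$ into the intervals $(y,2y]$ with $y=X/2^j\geq X^{1/2}$, and a remainder on which $a\leq2X^{1/2}$. Taking $x=2yY$ for each interval, the number of distinct products is at most
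\[
2X^{1/2}Y+\sum_{j\geq1}\Oh\big(2^{-j}XY\varphi(X^{1/2})\big)=\Oh(XY\varphi(X)).
\]
If $d\mid m\in\M_N$, then $m/d=ab$ with $a\leq N/d_1$ and $b\leq N/d_2$ for one of the $\tau(d)$ factorizations $d=d_1d_2$. Both bounds are at least $N^{1/2}$. Each factorization thus contributes $\Oh(N^2\varphi(N)/d)$ values, which is $\Oh(M(N)/d)$ by~\eqref{eq:ford}.
\end{proof}

An element of $\M_N$ has fewer than four prime factors above $N^{1/2}$. By Lemma~\ref{lem:multiples}, the number of updates is at most
\begin{equation}\label{eq:full}
4M(N)+\sum_{p\leq N^{1/2}}\Oh(M(N)/p)=\Oh(M(N)\log\log N).
\end{equation}
The terms with $d>1$ in~\eqref{eq:decomp} only affect the constant. Indeed, $M(N_d)=\Oh(M(N)/d^2)$ for $d\leq N^{1/2}$ by~\eqref{eq:ford}, and $M(N_d)\leq N^2/d^2$ for all $d$. Hence
\begin{equation}\label{eq:sumd}
\sum_{d=1}^N\tau(d)M(N_d)=\Oh(M(N)).
\end{equation}
So~\eqref{eq:decomp} applies $\mathbf h_N$ in $\Oh(M(N)\log\log N)$ operations, which is already $o(N^2)$.

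\subsection{A faster scheme}\label{sec:faster}
Most of the updates add zero. When~\eqref{eq:update} is performed, $v_{m/p}$ already has its value~\eqref{eq:invariant}, which involves only those $c_n$ with $m_{>p}\mid n$. We may therefore omit the update whenever $m_{>p}>N$. The remaining updates still give a factorization of $Z_N$, and hence of $Z_N^\intercal$.

\begin{lemma}\label{lem:trim}
The number of pairs $(m,p)$ with $m\in\M_N$, $p\mid m$, and $m_{>p}\leq N$ is $\Oh(M(N))$.
\end{lemma}

\begin{proof}
There are at most $8M(N)$ pairs with $p>N^{1/4}$. Next, consider those $m$ that are at most $N^{3/2}$ or are divisible by some $q^a>N^{1/4}$ with $a\geq2$. In the latter case $b^2\mid m$ for $b=q^{\lfloor a/2\rfloor}>N^{1/12}$. So there are $\Oh(N^{23/12})$ such $m$, and they give $\Oh(N^{23/12}\log N)=\Oh(M(N))$ pairs.

For every other pair, $m/m_{>p}>N^{1/2}$, and the power of $p$ in $m$ is at most $N^{1/4}$. Therefore
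\[
\sum_{q<p}\ \sum_{a\geq1:\ q^a\mid m}\log q>\tfrac14\log N,
\]
and $pq^a\leq N^{1/2}$ in each term. By Lemma~\ref{lem:multiples}, the number of these pairs is at most a constant times
\[
\frac{M(N)}{\log N}\sum_{p\leq N^{1/4}}\frac1p\sum_{q<p}\sum_{a\geq1}\frac{(a+1)\log q}{q^a}
=\Oh\Bigg(\frac{M(N)}{\log N}\sum_{p\leq N}\frac{\log p}{p}\Bigg)=\Oh(M(N)).
\]
Here we used Mertens's estimate $\sum_{q\leq y}(\log q)/q=\Oh(\log y)$ twice.
\end{proof}

\begin{theorem}\label{thm:upper}
For every function $h$ and $N\geq3$, the matrix $\mathbf h_N$ has a linear algorithm with $\Oh(M(N))$ operations. Its constants can be computed from the values of $h$ on $\M_N$ with $\Oh(M(N)\log\log N)$ additions and subtractions.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:trim}, the $d$th term of~\eqref{eq:decomp} can be applied and accumulated in $\Oh(M(N_d))$ operations. The first statement follows from~\eqref{eq:sumd}.

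The right-hand side of~\eqref{eq:lambda} costs at most $\tau(d)M(N_d)$ operations. The full sieve, started from an arbitrary vector on $\M_{N_d}$, factors the transpose of the matrix in~\eqref{eq:lambda} into elementary matrices. So the system is solved with one subtraction per update, and the second statement follows from~\eqref{eq:full} and~\eqref{eq:sumd}.
\end{proof}

\subsection{A matching lower bound}
We now show that Bessel functions at distinct points are algebraically independent as functions of the order. The idea is to approach a negative integer order so closely that only the largest argument feels the pole of the normalized series.

\begin{proposition}\label{prop:fixed}
Let $0<z_1<\cdots<z_D$, and let $P$ be a nonzero polynomial with complex coefficients. Then $P(J_\nu(z_1),\ldots,J_\nu(z_D))$ vanishes for only finitely many $\nu\geq0$.
\end{proposition}

\begin{proof}
Put $X_i=z_i^2/4$ and
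\[
\Phi(\nu,x)=\Gamma(\nu+1)E(\nu,x)=\sum_{t=0}^\infty\frac{(-x)^t}{t!\,(\nu+1)_t},\qquad\Phi_i(\nu)=\Phi(\nu,X_i).
\]
Expanding each term in powers of $1/\nu$ gives a formal series $\widehat\Phi_i$, which is the asymptotic expansion of $\Phi_i$ as $\nu\to+\infty$. The beta integral gives
\[
\Phi(\nu,x)=1+\int_0^\infty e^{-\nu s}\psi(s)\,ds,\qquad\psi(s)=e^{-s}\sum_{t\geq1}\frac{(-x)^t(1-e^{-s})^{t-1}}{t!\,(t-1)!}.
\]
Since $\psi$ is entire and bounded for $\operatorname{Re}s\geq0$, each $\Phi_i$ is summable.

We claim that $\widehat\Phi_1,\ldots,\widehat\Phi_D$ are algebraically independent over $\mathbb C$. We use induction on $D$, the case $D=0$ being trivial. Suppose that $Q(\widehat\Phi_1,\ldots,\widehat\Phi_D)=0$. By Lemma~\ref{lem:summable}, the meromorphic function $Q(\Phi_1,\ldots,\Phi_D)$ vanishes for large $\nu$, and hence identically.

Set $\nu=-m+\beta$, where $m$ is a large integer and $0<|\beta|\leq1/(2m)$. Split the series for $\Phi(\nu,x)$, with $x>0$ fixed, at $t=m$. Fix $T\geq1$ and let $m\geq2T+1$. For $T\leq t<m$, the first $T$ factors of $(\nu+1)_t$ have modulus at least $m/2$, and the others at least $1/2$. These terms therefore contribute at most $e^{2x}m^{-T}$. Thus, for $x=X_i$, the sum over $t<m$ has the asymptotic expansion $\widehat\Phi_i$ as $m\to\infty$. The sum over $t\geq m$ is
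\begin{equation}\label{eq:tail}
-\frac{x^m}{m!\,\beta\,(1-\beta)_{m-1}}\sum_{l\geq0}\frac{(-x)^l}{(m+1)_l(1+\beta)_l}
=-\frac{x^m\,\Phi(m,x)}{m!\,(m-1)!\,\beta}\,\big(1+\Oh(m|\beta|)\big),
\end{equation}
where we used $\Phi(m,x)\to1$.

Now fix $w\neq0$ and choose
\[
\beta=\beta_m=-\frac{X_D^m\,\Phi(m,X_D)}{m!\,(m-1)!\,w}.
\]
Up to errors that are smaller than every power of $1/m$, the quantity~\eqref{eq:tail} is $w$ for $x=X_D$ and $0$ for $x<X_D$. Expanding $Q(\Phi_1,\ldots,\Phi_D)=0$ along the sequence $\nu=-m+\beta_m$ therefore gives the identity of formal series
\[
Q(\widehat\Phi_1,\ldots,\widehat\Phi_{D-1},\widehat\Phi_D+w)=0.
\]
So the polynomial $Q(\widehat\Phi_1,\ldots,\widehat\Phi_{D-1},Y)$ in $Y$ has infinitely many roots in the integral domain $\mathbb C[[1/\nu]]$. Its coefficients vanish, and $Q=0$ by induction. This proves the claim.

Finally, substitute $J_\nu(z_i)=(z_i/2)^\nu\Phi_i/\Gamma(\nu+1)$ and collect monomials to obtain
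\[
P(J_\nu(z_1),\ldots,J_\nu(z_D))=\sum_{(d,\lambda)}\Gamma(\nu+1)^{-d}\lambda^\nu\,Q_{d,\lambda}(\Phi_1,\ldots,\Phi_D).
\]
The sum is over finitely many distinct pairs with $d\geq0$ and $\lambda>0$, and the polynomials $Q_{d,\lambda}$ are nonzero. By the claim, each $Q_{d,\lambda}(\Phi_1,\ldots,\Phi_D)$ is asymptotic to a nonzero multiple of a power of $1/\nu$. The term with the smallest $d$, and then the largest $\lambda$, dominates as $\nu\to+\infty$. The left-hand side is thus an entire function of $\nu$ with no large positive zeros, so it has finitely many zeros in $[0,\infty)$.
\end{proof}

For prescribed orders we use Siegel's theorem~\cite{Siegel} instead. It states that if $\nu\geq0$ is rational, $\nu-1/2\notin\mathbb Z$, and $z_1,\ldots,z_D$ are distinct positive algebraic numbers, then the numbers $\Phi(\nu,z_i^2/4)$ are algebraically independent over $\mathbb Q$.

\begin{theorem}\label{thm:lower}
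Let $\underline r$ and $\underline\omega$ be fixed vectors with positive entries, and suppose that the products $r_k\omega_n$ take $D$ distinct values.
\begin{enumerate}
\item[(a)] For all but finitely many $\nu\geq0$, we have $L_*(\mathbf J_\nu(\underline r\,\underline\omega^\intercal))\geq D$.
\item[(b)] If the products are algebraic, then $L_*(\mathbf J_\nu(\underline r\,\underline\omega^\intercal))\geq D-1$ for every rational $\nu\geq0$ with $\nu-1/2\notin\mathbb Z$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose one position for each distinct product $z_i$. Part (a) follows from Lemma~\ref{lem:count} and Proposition~\ref{prop:fixed}. In (b) the numbers $(z_i/2)^\nu$ are algebraic, so the numbers $\Gamma(\nu+1)J_\nu(z_i)$ are algebraically independent by Siegel's theorem. Hence some $D-1$ of the $J_\nu(z_i)$ are algebraically independent, and we apply Lemma~\ref{lem:count} to their positions.
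\end{proof}

\begin{corollary}\label{cor:schl}
Let $N\geq2$, $\xi>0$, and $S=(J_\nu(kn\xi))_{1\leq k,n\leq N}$. There is an absolute constant $C$ such that the following hold.
\begin{enumerate}
\item[(a)] For each $N$ and $\xi$, including the value $\xi=\pi/N$ of task (1), and all but finitely many $\nu\geq0$,
\[
M(N)\leq L_*(S)\leq L(S)\leq C\,M(N).
\]
\item[(b)] If $\xi$ is algebraic, $\nu\geq0$ is rational, and $\nu-1/2\notin\mathbb Z$, then $M(N)-1\leq L_*(S)\leq L(S)\leq C\,M(N)$ for every $N$.
\item[(c)] If $\nu-1/2$ is a nonnegative integer, then $L(S)\leq C\nu N\log N$ for every $\xi$.
\end{enumerate}
\end{corollary}

\begin{proof}
Parts (a) and (b) follow from Theorems~\ref{thm:upper} and~\ref{thm:lower}. In (c), Hankel's expansion terminates, so $J_\nu(z)$ is a linear combination of $z^{-l-1/2}e^{\pm\ii z}$ with $0\leq l\leq\nu-1/2$. Thus $S$ is a sum of $2\nu+1$ diagonally scaled matrices $(e^{\pm\ii\xi kn})$, and Bluestein's algorithm applies to each.
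\end{proof}

\begin{remark}
The approximate scheme in~\cite[Rem.~4.1]{Townsend} also handles the shifted frequencies $\omega_n=(n+\gamma)\pi$. In exact arithmetic the nature of $\gamma>-1$ matters. For fixed rational $\gamma$, the matrix is a submatrix of some $\mathbf h_{N'}$ with $N'=\Oh(N)$, and costs $\Oh(M(N))$ operations. For irrational $\gamma$, the products $k(n+\gamma)$ are distinct, so for each $N$ at least $N^2$ operations are needed for all but finitely many orders.
\end{remark}

\section{A lower bound for Fourier--Bessel expansions}\label{sec:fb}
In tasks (2) and (3) the arguments move with $\nu$, so Proposition~\ref{prop:fixed} does not apply. However, Lemma~\ref{lem:monodromy} shows that a relation involving the first few roots must also hold for any other roots. We choose these so that the Bessel functions decay at unrelated exponential rates.

\begin{proposition}\label{prop:roots}
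For $1\leq i\leq D$, let $m_i(s_1,\ldots,s_K)=\gamma_is_1^{e_{i1}}\cdots s_K^{e_{iK}}$, where $\gamma_i>0$ and the exponents are integers with $e_{i1}+\cdots+e_{iK}=1$. Suppose that there are distinct $s_1,\ldots,s_K>1$ for which the numbers $\rho_i=m_i(s_1,\ldots,s_K)$ are distinct and less than $1$. Then the functions
\[
\nu\mapsto J_\nu\big(m_i(j_{\nu,1},\ldots,j_{\nu,K})\big),\qquad1\leq i\leq D,
\]
on $[0,\infty)$ are algebraically independent over $\mathbb C$.
\end{proposition}

\begin{proof}
We first arrange that $\eta(\rho_1),\ldots,\eta(\rho_D)$ are linearly independent over $\mathbb Q$. For integers $n_i$ that are not all zero,
\[
t\frac{d}{dt}\sum_in_i\,\eta(t\rho_i)=-\sum_in_i\sqrt{1-t^2\rho_i^2}.
\]
The right-hand side is not identically zero. Otherwise its Taylor series would give $\sum_in_i\rho_i^{2l}=0$ for all $l\geq0$, which is impossible for distinct positive $\rho_i$. So each linear relation holds for only countably many $t\in(0,1)$. Choose $t$ that avoids all of them and is so close to $1$ that every $ts_n>1$. Replace $s_n$ by $ts_n$, which replaces $\rho_i$ by $t\rho_i$.

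Suppose that a nonzero polynomial $P$ vanishes on the given functions. Let $n_1,\ldots,n_K$ be any distinct positive integers. By Lemma~\ref{lem:monodromy}, some loop takes $x_l$ to $x_{n_l}$ for $1\leq l\leq K$. It takes $\log j_{\nu,l}$ to $\log j_{\nu,n_l}$ plus an integer multiple of $\pi\ii$. Using~\eqref{eq:E}, continue the relation around this loop and then along the positive real axis. We obtain integers $b_i$ such that
\begin{equation}\label{eq:continued}
P\Big(\big(e^{\pi\ii b_i\nu}J_\nu(m_i(j_{\nu,n_1},\ldots,j_{\nu,n_K}))\big)_{1\leq i\leq D}\Big)=0\qquad\text{for all }\nu\geq0.
\end{equation}
The $b_i$ depend on the indices, but the factors $e^{\pi\ii b_i\nu}$ always have modulus $1$.

The function $u=\sqrt z\,J_\nu(z)$ solves $u''+(1-(\nu^2-1/4)/z^2)u=0$. By Sturm's comparison theorem, for $s>1$ and $\nu>0$ it has a root in $[s\nu,\,s\nu+\pi(1-s^{-2})^{-1/2}]$. So for each large $\nu$ we can choose distinct indices $n_l=n_l(\nu)$ with $j_{\nu,n_l}/\nu\to s_l$. The arguments $z_i$ of the Bessel functions in~\eqref{eq:continued} then satisfy $z_i/\nu\to\rho_i$.

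Debye's formula~\cite[(10.19.3)]{NIST} gives $\nu^{-1}\log J_\nu(\nu\rho)\to-\eta(\rho)$ for $0<\rho<1$. Since $J_\nu$ increases on $(0,\nu)$ and $\eta$ is continuous, it follows that $\nu^{-1}\log J_\nu(z_i)\to-\eta(\rho_i)$. The term of~\eqref{eq:continued} with exponents $\alpha_1,\ldots,\alpha_D$ thus has modulus
\[
\exp\Big(-\nu\sum_i\alpha_i\,\eta(\rho_i)+o(\nu)\Big).
\]
These rates are distinct, so for large $\nu$ one term exceeds the sum of the others in modulus. This contradicts~\eqref{eq:continued}.
\end{proof}

Since $J_\nu(j_{\nu,n})=0$, the last output of task (2) is zero. We drop it and consider the matrix
\[
F=\big(J_\nu(kj_{\nu,n}/N)\big)_{1\leq k\leq N-1,\ 1\leq n\leq N}.
\]
Direct summation applies $F$ in $(N-1)(2N-1)$ operations.

\begin{theorem}\label{thm:fb}
Let $N\geq2$. For all but finitely many $\nu\geq0$, we have $L_*(F)\geq N(N-1)$, and every linear algorithm for $F$, or for a sufficiently close matrix, has at least $(N-1)(2N-1)$ operations.
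\end{theorem}

\begin{proof}
Let $P$ be the polynomial of Lemma~\ref{lem:count} for all $D=N(N-1)$ positions, with $R=N-1$. The function $G(\nu)=P(F)$ is analytic on $(-1,\infty)$, and we must show that it has finitely many zeros in $[0,\infty)$. Choose $s_1,\ldots,s_N\in(1,N/(N-1))$ such that the numbers $ks_n/N$ with $k\leq N-1$ are distinct. Proposition~\ref{prop:roots} shows that $G$ is not identically zero.

It remains to exclude large zeros. The $(k,n)$ entry of $F$ is $J_\nu(\nu\rho)$, where $\rho=(k/N)(1+\nu^{-2/3}a_n(\nu))$ is summable by Lemma~\ref{lem:bessel}(c) and has the limit $k/N<1$. By Lemmas~\ref{lem:summable}(a) and~\ref{lem:bessel}(a), both $\eta(\rho)$ and $e^{\nu\eta(\rho)}J_\nu(\nu\rho)$ are summable. Subtracting the limit and applying Lemma~\ref{lem:summable}(b), six times in succession, gives
\[
-\nu\eta(\rho)=\Pi(\nu^{1/6})+f_0(\nu),
\]
where $\Pi$ is a real polynomial without constant term and $f_0$ is summable. As $e^{f_0}$ is summable, each entry of $F$ is a summable function times a factor $e^{\Pi(\nu^{1/6})}$. Therefore
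\[
G(\nu)=\sum_le^{\Pi_l(\nu^{1/6})}f_l(\nu),
\]
with finitely many distinct real polynomials $\Pi_l$ without constant terms, and summable $f_l$. Since $G\not\equiv0$, not all $f_l$ vanish for large $\nu$. By Lemma~\ref{lem:summable}(c), each of those that do not is asymptotic to a nonzero multiple of a power of $\nu$. Among them, the term whose $\Pi_l$ is eventually largest dominates, so $G(\nu)\neq0$ for large $\nu$.
\end{proof}

\section{The discrete Hankel transform}\label{sec:dht}
The matrix of the DHT is
\[
H=\big(J_\nu(j_{\nu,k}\,j_{\nu,n}/j_{\nu,N+1})\big)_{1\leq k,n\leq N}.
\]
The algorithm in~\cite{Townsend} views the roots as a perturbation of an equally-spaced grid, and so reduces the DHT to a number of Schl\"omilch evaluations that depends only on $\epsilon$. One might hope that the saving of Theorem~\ref{thm:upper} survives this perturbation. For generic orders it does not, because symmetry is the only algebraic relation among the entries of $H$.

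\begin{theorem}\label{thm:dht}
Let $N\geq1$. The entries $H_{kn}$ with $k\leq n$ are algebraically independent over $\mathbb C$ as functions of $\nu$. For all but finitely many $\nu\geq0$,
\[
N(N+1)/2\leq L_*(H)\leq L(H)\leq N(2N-1),
\]
and every linear algorithm for $H$, or for a sufficiently close matrix, has at least $N^2$ operations.
\end{theorem}

\begin{proof}
Let $s_1,\ldots,s_N$ be the first $N$ primes and let $s_{N+1}=2s_N^2$. The numbers $s_ks_n/s_{N+1}$ with $k\leq n\leq N$ are distinct and less than $1$. Proposition~\ref{prop:roots}, with $K=N+1$, gives the first statement.

Let $P$ be the polynomial of Lemma~\ref{lem:count} for these $D=N(N+1)/2$ positions. Here $R=N$, so $2D-R=N^2$. The function $G(\nu)=P(H)$ is analytic on $(-1,\infty)$ and is not identically zero. With $b=\nu^{-2/3}$ and the functions $a_n$ of Lemma~\ref{lem:bessel}(c),
\[
\frac{j_{\nu,k}\,j_{\nu,n}}{j_{\nu,N+1}}=\nu+\nu^{1/3}\,\frac{a_k+a_n-a_{N+1}+b\,a_ka_n}{1+b\,a_{N+1}}.
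\]
The fraction on the right is summable by Lemma~\ref{lem:summable}(a). So every entry of $H$ is summable by Lemma~\ref{lem:bessel}(b), and hence so is $G$. By Lemma~\ref{lem:summable}(c), $G$ has no large zeros, and it therefore has finitely many in $[0,\infty)$. Lemma~\ref{lem:count} gives the lower bounds at every other order. The upper bound is direct summation.
\end{proof}

\section*{Conclusion}
For generic orders, a quasilinear Hankel transform must be approximate, even if all its constants are known exactly. For each $N$ and all but finitely many orders, the cost of exact Schl\"omilch evaluation is proportional to the size of the multiplication table. For Fourier--Bessel evaluation and the DHT it is proportional to $N^2$. The saving in Theorem~\ref{thm:upper} grows so slowly that we do not propose the scheme for practical use, and we have not analyzed it in floating-point arithmetic.

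Two questions remain open. The first is whether the lower bounds hold at $\nu=0$ with the exact values of $\pi$ and $j_{0,n}$. By Lemma~\ref{lem:count}, they would follow from the algebraic independence of the corresponding Bessel values. The second is how small $\epsilon$ must be before the lower bounds take effect, since our proofs give no estimate of this threshold.

\end{document}
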